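# Axiomatic classification of thermodynamic entropies for quantum theories with an equation of state

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lieb and Yngvason's framework, a unique entropy exists when any two states are comparable under the allowed processes. For several quantum resource theories, this entropy is known to be information-theoretic. In this Letter, we leave the processes unspecified. We consider any composable class of channels on finite-dimensional systems that can discard systems and prepare some full-rank state of each, and that has at least one linear equation of state. If the class makes all states comparable in the macroscopic limit, then its equations of state determine its entropy. This entropy is the von Neumann entropy minus a mean energy, optimised over the Hamiltonians that obey a Kubo–Martin–Schwinger-type condition on a single system. Conversely, every system of linear equations of state with a full-rank solution occurs. In particular, the resulting affine resource theories are all asymptotically reversible under deterministic operations that generate no resource. Without an equation of state, further reversible theories exist, but no non-trivial one contains all local operations with classical communication.

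---

The second law can be formulated without reference to heat, temperature or probability. Lieb and Yngvason [1] start from the relation "$Y$ can be reached from $X$ by an allowed process". They impose six elementary axioms and the *comparison hypothesis*, which says that of any two states, one can be reached from the other. A unique entropy follows. Nothing in this construction suggests the formula $-\operatorname{tr}\rho\ln\rho$.

Weilenmann, Kraemer, Faist and Renner [2] connected the two notions. They verified the axioms for specific classes of quantum operations, such as noisy and thermal operations, and computed the entropy of the equilibrium states. It is the von Neumann entropy, or a thermodynamic potential built from it. This leaves open whether the agreement is due to the axioms or to the choice of operations. Which quantum resource theories obey the axioms, and which entropies can they have?

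Two general results bear on this question. First, if a theory is asymptotically reversible and its regularised relative entropy of resource does not vanish, then that quantity gives the conversion rates [3]. This does not tell us which theories are reversible. Second, reversibility holds very generally if the operations may generate a small amount of resource [4,5], as a consequence of the generalised quantum Stein's lemma [6,7]. Such an allowance is not preserved under composition. It also matters, since entanglement is irreversible under operations that generate none [8].

Without the allowance, reversibility is known in particular cases, including purity [9], theories with a single free state [10] and coherence [11]; see also [12] for side information. These theories are *affine* in the sense of Gour [13]. Affine hulls also govern one-shot distillation [14] and obstruct conversions when the Gibbs state is uncertain [15]. We know of no earlier proof of deterministic reversibility for affine theories in general, and of no converse.

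Here we answer the question for all theories that have an equation of state, in the sense defined below. We first recall the axioms and set up the quantum framework. We then show that every system of linear equations of state with a full-rank solution gives a thermodynamics (Theorem 1), and that no other order relation can occur (Theorem 2). Propositions 4 and 5 concern theories without an equation of state. All proofs are in the appendices.

***The Axioms.***— States can be composed, written $(X,Y)$, and scaled by $\lambda>0$, written $\lambda X$. We write $X\sim Y$ if both $X\prec Y$ and $Y\prec X$. The accessibility relation $\prec$ is required to obey the following [1].

- (E1) $X\sim X$.
- (E2) $X\prec Y$ and $Y\prec Z$ imply $X\prec Z$.
- (E3) $X\prec Y$ and $X'\prec Y'$ imply $(X,X')\prec(Y,Y')$.
- (E4) $X\prec Y$ implies $\lambda X\prec\lambda Y$.
- (E5) $X\sim(\lambda X,(1-\lambda)X)$ for $0<\lambda<1$.
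- (E6) If $(X,\varepsilon Z_0)\prec(Y,\varepsilon Z_1)$ for a sequence $\varepsilon\to0$, then $X\prec Y$.

An *entropy* is an additive and extensive function $S$ such that $X\prec Y$ if and only if $S(X)\le S(Y)$.

***Quantum Theories and Their Order Relation.***— Fix a collection of finite-dimensional *elementary systems*. A *system* is a finite, possibly empty, tensor product of them. A *theory* is a set $\mathcal O$ of channels between systems such that:

- $\mathcal O$ is closed under sequential composition and tensor products;
- $\mathcal O$ contains the identities, the reorderings of subsystems and the discarding of any system;
- for every system, $\mathcal O$ contains the preparation of some full-rank state.

The states that $\mathcal O$ can prepare are called *free*.

A *macrostate* is a finite unordered list $X=(\lambda_1\rho_1,\dots,\lambda_k\rho_k)$, where $\lambda_i>0$ and the $\rho_i$ are arbitrary states of arbitrary systems. Composition joins lists, and scaling multiplies the weights. At size $n$, the macrostate is represented by
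$$X_n=\bigotimes_i\rho_i^{\otimes\lfloor\lambda_in\rfloor}.$$
We write $X\to Y$ if there are $\Lambda_n\in\mathcal O$ with $\|\Lambda_n(X_n)-Y_n\|_1\to0$. The *order* $\prec$ of the theory is the smallest relation that contains $\to$ and obeys E1–E6 (compare [16]).

The only remaining requirement is the comparison hypothesis: any two macrostates are related by $\prec$. Lieb and Yngvason ask this only of states with the same matter content. That is equivalent here, because matter in a free state can be added and removed.

***Equations of State and Entropy Measures.***— A Hermitian operator $h$ on a system $A$ is an *equation of state* if
$$\operatorname{tr}_A\big[(h\otimes\mathbb 1)\,\omega\big]=0\quad\text{for every system }B\text{ and every free state }\omega\text{ of }AB.\tag{1}$$
Thus $h$ has mean zero in every free state, whatever has been observed elsewhere. Under thermal operations, for instance, any observable minus its Gibbs average is an equation of state. A theory *has an equation of state* if (1) holds for at least one $h\neq0$ on one system.

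Logarithms are natural, $H(\rho)=-\operatorname{tr}\rho\ln\rho$ and $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. Let $F$ be a compact convex set of positive operators. We call a Hermitian operator $K$ an *equilibrium Hamiltonian* for $F$ if there is a bounded analytic matrix function $U$ on the strip $|\operatorname{Re}z|<1$ such that:

- $U(0)=\mathbb 1$ and $U'(0)=-K/2$;
- $U(it)$ is unitary for all real $t$;
- the boundary values satisfy $U(1+it)U(1+it)^\dagger\in F$ for almost all $t$.

If $e^{-K}\in F$, one can take $U(z)=e^{-zK/2}$. In general, $U(it)$ is the propagator of a time-dependent Hamiltonian whose continuation to imaginary time produces elements of $F$, as in the Kubo–Martin–Schwinger condition. We define
$$S_F(\rho)=\sup\big\{H(\rho)-\operatorname{tr}\rho K:\ K\text{ an equilibrium Hamiltonian for }F\big\}.\tag{2}$$
This expression involves only one copy of the system.

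***Main Results.***— Our first result constructs a thermodynamics from its equations of state.

**Theorem 1.** *For each elementary system $A$, choose a real subspace $V_A$ of Hermitian operators that contains a full-rank state. Set $V_{AB}=V_A\otimes V_B$, and let $F_A$ be the set of states in $V_A$. Then the channels $\Lambda$ from $A$ to $B$ with $\Lambda(V_A)\subseteq V_B$ form a theory $\mathcal O_V$. Its free states are the $F_A$, and its equations of state are the operators orthogonal to the $V_A$. In this theory,*
$$X\prec Y\iff S(X)\le S(Y),\qquad S(X):=\sum_i\lambda_i\,S_{F_{A_i}}(\rho_i),\tag{3}$$
*where $A_i$ is the system of $\rho_i$. If $S(X)<S(Y)$, then even $X\to Y$. Moreover,*
$$S_{F_A}(\rho)=-\lim_{n\to\infty}\frac1n\min_{\sigma\in F_{A^n}}D(\rho^{\otimes n}\|\sigma).\tag{4}$$

Any two non-free states $\rho,\tau$ are therefore reversibly interconvertible at the rate $S(\rho)/S(\tau)$. The channels that achieve this generate no resource, even when they act on part of a larger system.

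The second result is the converse.

**Theorem 2.** *Let $\mathcal O$ be any theory that has an equation of state. Let $V_A$ be the space of Hermitian operators orthogonal to all equations of state on $A$. Then $V_{AB}=V_A\otimes V_B$ and $\mathcal O\subseteq\mathcal O_V$. If $\mathcal O$ obeys the comparison hypothesis, its order is given by (3).*

*Consequently, the orders of the theories that have an equation of state and obey the comparison hypothesis correspond one-to-one to the choices in Theorem 1 with at least one proper subspace.*

A single equation of state on a single system thus forces the form (2) on the entropy of every system in the theory. Table I lists examples.

| $V_A$ is spanned by | Setting | $S(\rho)$ |
|---|---|---|
| $\mathbb 1$ | isolated system | $H(\rho)-\ln d$ |
| one state $e^{-K}$ | contact with reservoirs | $H(\rho)-\operatorname{tr}\rho K$ |
| all $\mathbb 1_C\otimes\sigma_M$ | system $C$ with quantum memory $M$ | $H(C\vert M)_\rho-\ln d_C$ |
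| diagonal matrices | coherence | $H(\rho)-H(\operatorname{diag}\rho)$ |
| projectors onto the vectors of a non-orthogonal basis | superposition [17] | Eq. (2) |

*Table I. Instances of Theorem 1. In the first four rows, (4) can be evaluated directly. The scenarios of Ref. [2] correspond to the first two rows, where $\dim V_A=1$.*

Together, the theorems give a geometric criterion for a second law. We say that sets of states $F_A$ are *closed under conditioning* if, for $\omega\in F_{AB}$ and $M\ge0$, the operator $\operatorname{tr}_B[(\mathbb 1\otimes M)\omega]$ is a multiple of an element of $F_A$.

**Corollary 3.** *For each system, let $F_A$ be a compact convex set of states containing a full-rank state. Suppose that these sets are closed under tensor products, reordering and conditioning, and that at least one of them does not span all Hermitian operators. Then they are the free states of some theory obeying the comparison hypothesis if and only if each $F_A$ contains all states in its linear span.*

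The equation of state cannot be omitted from Theorem 2. Free states defined only by inequalities can also give a thermodynamics, provided that systems are composed suitably.

**Proposition 4.** *For each elementary system, let $F_A$ be a compact convex set of states with non-empty interior among the trace-one Hermitian operators. There is a theory that has these free states on the elementary systems and obeys the comparison hypothesis. Its entropy on these systems is $S_{F_A}$.*

It has been suggested that entanglement is described by such axioms [18]. This fails for every composable class that contains the local operations with classical communication (LOCC), even if the class can create entangled states.

**Proposition 5.** *Let $\mathcal O$ be a theory on all finite-dimensional bipartite systems that contains LOCC and has no distillable free state. Then $\mathcal O$ violates the comparison hypothesis.*

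If some free state is distillable, then every state can be approximated for free and the order is trivial. Proposition 5 is a short extension of the argument of Lami and Regula [8].

***Discussion.***— For theories with an equation of state, the von Neumann entropy appears because of the axioms, once comparability is required of all macrostates. The choice of operations only selects the equations of state, and these select the Hamiltonians in (2).

The proofs have two main ingredients. One is a test that has the optimal error exponent and accepts all free states with exactly the same probability. It removes the need to generate resource. The other is the single-system formula, which we prove for all the multiplicative families of Appendix A. These include the sets that define the Rains bound [19], so its regularisation also takes the form (2), up to sign.

Several questions remain. We have not classified the theories without an equation of state. The channels in $\mathcal O_V$ are defined by what they preserve, and we do not claim that they have free dilations. Finally, the supremum in (2) runs over an infinite-dimensional family of functions, and a simpler description of the equilibrium Hamiltonians would be useful.

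## Appendix A: Multiplicative families and their relative entropy

Let $C$ be a compact convex set of positive semidefinite operators that contains a positive definite one. Its *polar* is the compact set
$$C^\circ=\{w\ge0:\ \operatorname{tr}w\sigma\le1\text{ for all }\sigma\in C\}.$$
For $P\ge0$ we have
$$\operatorname{tr}wP\le1\ \text{ for all }w\in C^\circ\quad\Longrightarrow\quad P\le\sigma\ \text{ for some }\sigma\in C.\tag{A1}$$
Otherwise, $P$ could be strictly separated from the closed convex set $\{\sigma-Q:\sigma\in C,\ Q\ge0\}$. The separating operator must be positive. Scaling it to have maximum $1$ on $C$ contradicts the hypothesis.

A *multiplicative family* assigns to each system a compact convex set $F_A$ of positive operators of trace at most one. Each $F_A$ contains a full-rank state $\gamma_A$, and the assignment respects reordering. Both the sets and their polars are closed under tensor products. Note that $\mathbb 1\in F_A^\circ$. For a state $\rho$ of $A$, put
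$$r(\rho)=\min_{\sigma\in F_A}D(\rho\|\sigma),\qquad m(\rho)=\sup_{w\in F_A^\circ,\ w>0}\operatorname{tr}\rho\ln w .$$
On product states, $r$ is subadditive and $m$ is superadditive. Measuring $w$ and applying data processing gives $\operatorname{tr}\rho\ln w-\ln\operatorname{tr}w\sigma\le D(\rho\|\sigma)$, so $0\le m\le r$. Define
$$R(\rho)=\lim_{n}\tfrac1n\,r(\rho^{\otimes n}),\qquad R(X)=\sum_i\lambda_iR(\rho_i).$$

The results of this appendix are essentially known [19–22]. We include proofs for completeness.

**Lemma 6.** *For a multiplicative family, $R(\rho)=\lim_n m(\rho^{\otimes n})/n\ge m(\rho)$. Moreover, $R(\rho)=0$ if and only if $\rho\in F_A$.*

*Proof.* Write $\tau=\rho^{\otimes n}$ and $d=\dim A$. Optimising the scale of $w$ and applying Sion's minimax theorem gives
$$m(\tau)=\min_{\sigma\in F_{A^n}}g(\sigma),\qquad g(\sigma)=\sup_{w>0}\big[\operatorname{tr}\tau\ln w+1-\operatorname{tr}w\sigma\big].$$
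The function $g$ is convex and permutation invariant, so it has a permutation-invariant minimiser $\sigma_0$. Put $\sigma=(\sigma_0+\gamma_A^{\otimes n})/2$. Then $g(\sigma)\le g(\sigma_0/2)=m(\tau)+\ln2$.

The permutation-invariant operators form a space of dimension at most $\nu=(n+1)^{d^2}$. Hence $\sigma$ has at most $\nu$ distinct eigenvalues, and the pinching $\mathcal P$ onto its eigenspaces satisfies $\mathcal P(\tau)\ge\tau/\nu$. Insert $w=\mathcal P(\tau)\sigma^{-1}+t\mathbb 1$ into $g(\sigma)$ and let $t\downarrow0$. Operator monotonicity of the logarithm gives $g(\sigma)\ge D(\tau\|\sigma)-\ln\nu$. Therefore
$$m(\tau)\le r(\tau)\le m(\tau)+\ln(2\nu).$$
Together with superadditivity, this proves the first claim.

If $\rho\in F_A$, then $R(\rho)=0$. If $\rho\notin F_A$, then no element of $F_A$ dominates $\rho$, because traces in $F_A$ are at most one. By (A1), some $w\in F_A^\circ$ has $\operatorname{tr}w\rho>1$. For small $t>0$, the operator $(1-t)\mathbb 1+tw$ shows that $m(\rho)>0$. ∎

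**Lemma 7.** *Fix a multiplicative family and a macrostate $X$. The following hold for all large $n$.*

*(a) If $b<R(X)$, then $X_n=\tau_1\otimes\dots\otimes\tau_N$ with $N=O(n)$, and there are positive definite $w_j$ in the corresponding polars with*
$$\mu_j:=\operatorname{tr}\tau_j\ln w_j\ge0,\qquad\sum_j\mu_j\ge bn .$$
*The $w_j$ come from a finite list that does not depend on $n$.*

*(b) If $a>R(X)$, there are states $\tilde X_n$ and elements $\sigma_n$ of the family with $\tilde X_n\le e^{an}\sigma_n$ and $\|\tilde X_n-X_n\|_1\to0$.*

*Proof.* Group the copies of each $\rho_i$ into blocks of a large fixed size $k$. A bounded number of copies is left over.

For (a), use Lemma 6. On each block, take a nearly optimal $w$ for $m(\rho_i^{\otimes k})$ that does at least as well as $\mathbb 1$. On the leftover copies, take $w=\mathbb 1$.

For (b), use the asymptotic equipartition property [23]: if $\sigma>0$ and $a'>D(\tau\|\sigma)$, then for large $l$ there are states $\tilde\tau_l\le e^{a'l}\sigma^{\otimes l}$ with $\|\tilde\tau_l-\tau^{\otimes l}\|_1\to0$. Apply it to $\tau=\rho_i^{\otimes k}$ and a full-rank near-minimiser $\sigma$ for $r(\tau)$. The leftover copies are dominated by a constant times a product of the states $\gamma_A$. ∎

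**Lemma 8.** *Suppose that the channels of a theory map a multiplicative family into itself. Then $X\prec Y$ implies $R(X)\ge R(Y)$.*

*Proof.* Let $X\to Y$ and $b<R(Y)$. Take $W=\bigotimes_jw_j$ from Lemma 7(a), applied to $Y$. Since $\|\ln W\|_\infty=O(n)$,
$$bn-o(n)\le\operatorname{tr}\Lambda_n(X_n)\ln W\le r(\Lambda_n(X_n))\le r(X_n)\le nR(X)+o(n).$$
So the relation "$R(X)\ge R(Y)$" contains $\to$. It obeys E1–E6, and hence contains $\prec$. ∎

## Appendix B: The single-system formula

**Proposition 9.** *Let $(F_A)$ be a multiplicative family and fix $A$. Let $F\subseteq F_A$ be a compact convex set that contains a full-rank state $\gamma$ and satisfies $F^\circ=F_A^\circ$, for example $F=F_A$. Then $S_F(\rho)=-R(\rho)$ for all states $\rho$ of $A$.*

The quantity $r$ is not additive in general; a single-copy criterion for its additivity is given in [24]. The proposition applies whether or not that criterion holds. Step 1 below follows the method of Sutter, Berta and Tomamichel [25]. Step 3 adapts the interpolation description of Rényi divergences [26].

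We use three classical results. Here $0<\theta<1$, $\|\cdot\|_p$ is the Schatten norm, and "the strip" is $0<\operatorname{Re}z<1$.

- **(I1) Three lines** [25,26]. Let $G$ be a bounded analytic matrix function on the strip, with $\|G(it)\|_{p_0}\le M_0$ and $\|G(1+it)\|_{p_1}\le M_1$ almost everywhere. Then $\|G(\theta)\|_p\le M_0^{1-\theta}M_1^\theta$, where $1/p=(1-\theta)/p_0+\theta/p_1$.
- **(I2) Calderón duality** [27, Sec. 4.5]. Let $N_0,N_1$ be norms on a finite-dimensional complex space. The interpolation norm $N_\theta(Q)$ is the infimum of $\max_{j=0,1}\sup_tN_j(f(j+it))$ over bounded functions $f$ that are analytic on the strip, continuous on its closure, and satisfy $f(\theta)=Q$. The dual of $N_\theta$ is the interpolation norm of the duals of $N_0$ and $N_1$. Also, boundary bounds $M_0,M_1$ on $f$ give $N_\theta(f(\theta))\le M_0^{1-\theta}M_1^\theta$.
- **(I3) Wiener–Masani factorisation** [28], transferred conformally from the disc. Let $\Delta$ be a measurable matrix function on the boundary of the strip, bounded above and below by positive multiples of $\mathbb 1$. There is an analytic $U$ on the strip, with $U$ and $U^{-1}$ bounded, such that $UU^\dagger=\Delta$ almost everywhere on the boundary.

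*Proof of Proposition 9.*

*Step 1: $S_F\le-R$.* Let $K$ be an equilibrium Hamiltonian with function $U$. Let $K_n$ be the sum of its copies on $A^n$. For positive definite $w\in F_{A^n}^\circ$, put $G(z)=w^{z/2}U(z)^{\otimes n}$. Then $G(it)$ is unitary, and almost everywhere
$$\|G(1+it)\|_2^2=\operatorname{tr}\Big[w\,\big(U(1+it)U(1+it)^\dagger\big)^{\otimes n}\Big]\le1 .$$
By (I1), $\operatorname{tr}\big[(G(\theta)^\dagger G(\theta))^{1/\theta}\big]\le1$. Since $G(\theta)^\dagger G(\theta)=\mathbb 1+\theta(\ln w-K_n)+O(\theta^2)$, the limit $\theta\to0$ gives $\operatorname{tr}e^{\ln w-K_n}\le1$. The Gibbs variational principle now yields
$$\operatorname{tr}\rho^{\otimes n}\ln w\le n\big(\operatorname{tr}\rho K-H(\rho)\big).$$
Lemma 6 gives $R(\rho)\le\operatorname{tr}\rho K-H(\rho)$.

*Step 2: an expansion.* From now on, $\psi=\sqrt\rho$ and $p=2/(1-\theta)$. If $C=\mathbb 1+\theta K/2+O(\theta^2)$ with $K$ Hermitian, then
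$$\frac2\theta\ln\|C\psi\|_p=\operatorname{tr}\rho K-H(\rho)+o(1)\qquad(\theta\to0).\tag{B1}$$
The error is uniform as long as $\|K\|_\infty$ and the implied constant stay bounded.

To see this, put $P=\psi C^\dagger C\psi$. Then $P=\rho+O(\theta)$ and $\operatorname{tr}P=1+\theta\operatorname{tr}\rho K+O(\theta^2)$. The functions $(x^{p/2}-x)/\theta$ converge to $x\ln x$ uniformly on bounded subsets of $[0,\infty)$. Thus
$$\|C\psi\|_p^p=\operatorname{tr}P^{p/2}=1+\theta\big(\operatorname{tr}\rho K-H(\rho)\big)+o(\theta).$$

*Step 3: from many copies to one.* On the complex matrices of any system $B$, define
$$N_0(Q)=\|Q\|_2,\qquad N_1(Q)=\sup_{w\in F_B^\circ}\|w^{1/2}Q\|_2 .$$
We claim that
$$\limsup_{\theta\to0}\frac2\theta\ln N_\theta(\psi)\le R(\rho).\tag{B2}$$

Use the pairing $\operatorname{tr}JQ$. The norm $N_0$ is its own dual. The dual unit ball of $N_1$ is the closed convex hull of the matrices $Lw^{1/2}$ with $\|L\|_2\le1$ and $w\in F_B^\circ$. Since polars are closed under tensor products, both dual norms are submultiplicative under tensor products.

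Taking tensor powers of analytic functions and using (I2), we find $N_\theta^*(J^{\otimes n})\le N_\theta^*(J)^n$. Choose $J$ with $N_\theta^*(J)=1$ and $\operatorname{tr}J\psi=N_\theta(\psi)$. Then
$$N_\theta(\psi)^n\le N_\theta(\psi^{\otimes n}).$$

Now let $\sigma\in F_{A^n}$ have full rank. Write $Q=\sigma^{-\theta/2}\psi^{\otimes n}=u|Q|$ with $u$ unitary, and set
$$f(z)=\sigma^{z/2}\,u\,|Q|^{(1-z)/(1-\theta)},$$
where powers of $|Q|$ are taken on its support. Then $f(\theta)=\psi^{\otimes n}$ and $\|f(it)\|_2^2=\|Q\|_p^p$. Also $f(1+it)f(1+it)^\dagger\le\sigma$, so $N_1(f(1+it))\le1$. Hence
$$N_\theta(\psi)^n\le\|\sigma^{-\theta/2}\psi^{\otimes n}\|_p .$$
Apply (B1) on $A^n$ with $K=-\ln\sigma$. The left side of (B2) is then at most $D(\rho^{\otimes n}\|\sigma)/n$. Optimising over $\sigma$ and $n$ proves (B2).

*Step 4: $S_F\ge-R$.* Fix $0<\varepsilon<1$. For each $\theta$, choose $f$ as in (I2) with $f(\theta)=\psi$ and both boundary norms at most $M=e^{\theta^2}N_\theta(\psi)$.

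By (A1) and $F^\circ=F_A^\circ$, for each $t$ there is a $\sigma\in F$ with $f(1+it)f(1+it)^\dagger\le M^2\sigma$. Replace $\sigma$ by $(1-\varepsilon)\sigma+\varepsilon\gamma$, and $M^2$ by $M^2/(1-\varepsilon)$. The inequality becomes strict, so it persists near $t$. We thus obtain a piecewise constant map $t\mapsto\sigma_t\in F$ with
$$\varepsilon\gamma\le\sigma_t\le\mathbb 1,\qquad f(1+it)f(1+it)^\dagger\le\frac{M^2}{1-\varepsilon}\,\sigma_t .$$

Apply (I3) with $\Delta(it)=\mathbb 1$ and $\Delta(1+it)=\sigma_t$. By the maximum principle, $U$ and $U^{-1}$ are bounded by a constant that depends only on $\varepsilon$ and $\gamma$.

For $-1<\operatorname{Re}z<0$, set $U(z)=(U(-\bar z)^\dagger)^{-1}$. The boundary values from the two sides of the imaginary axis agree almost everywhere, because they are unitary. By Morera's theorem and bounded convergence, $U$ extends analytically to $|\operatorname{Re}z|<1$. It obeys the same bounds there and is unitary on the imaginary axis. Multiplying on the right by a constant unitary, we arrange $U(0)=\mathbb 1$.

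Then $K=-2U'(0)$ is Hermitian and is an equilibrium Hamiltonian for $F$. Although $U$ depends on $\theta$, Cauchy's estimates bound $\|K\|_\infty$ uniformly in $\theta$. They also give $U(\theta)^{-1}=\mathbb 1+\theta K/2+O(\theta^2)$ with a uniform constant.

The function $U^{-1}f$ has Hilbert–Schmidt norm at most $M$ on $\operatorname{Re}z=0$. It has operator norm at most $M(1-\varepsilon)^{-1/2}$ on $\operatorname{Re}z=1$. By (I1),
$$\|U(\theta)^{-1}\psi\|_p\le M(1-\varepsilon)^{-\theta/2}.$$
With (B1), this gives
$$-S_F(\rho)\le\operatorname{tr}\rho K-H(\rho)\le\frac2\theta\ln N_\theta(\psi)-\ln(1-\varepsilon)+o(1).$$
Let $\theta\to0$, use (B2), and then let $\varepsilon\to0$. ∎

## Appendix C: Theories with an equation of state

### 1. A test that is constant on the free states

Let $V_A$ and $F_A$ be as in Theorem 1. Call $w\ge0$ *fair* if $\operatorname{tr}wQ=\operatorname{tr}Q$ for all $Q\in V_A$.

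**Lemma 10.** *Every $w\in F_A^\circ$ is dominated by a fair operator. The sets $F_A$ form a multiplicative family.*

*Proof.* The functional $Q\mapsto\operatorname{tr}(\mathbb 1-w)Q$ is non-negative on the positive elements of $V_A$. Since $V_A$ contains a positive definite operator, the M. Riesz extension theorem extends it to a functional $\operatorname{tr}PQ$ with $P\ge0$. Then $w+P$ is fair.

Because $V_{AB}=V_A\otimes V_B$, tensor products of fair operators are fair. So the polars are closed under tensor products. The other requirements are immediate. ∎

The next lemma treats the measurement of a fair operator as a fair bet. Testing by betting goes back to Ville and Kelly [29]; see [30] for classical tests that are exactly calibrated on a composite hypothesis. Our gambler reduces the stake near the goal, so that the final capital is itself an acceptance probability.

**Lemma 11.** *Let $0<a<R(X)$. For large $n$ there are operators $0\le T_n\le\mathbb 1$ on the system $B$ of $X_n$ such that*
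$$\operatorname{tr}T_nQ=e^{-an}\operatorname{tr}Q\quad\text{for all }Q\in V_B,\qquad\operatorname{tr}T_nX_n\to1 .$$

*Proof.* Choose $a<b<R(X)$, and take $\tau_j,w_j$ from Lemma 7(a). By Lemma 10 we may assume that the $w_j$ are fair, since increasing $w_j$ does not decrease $\mu_j$. Fix $M\ge1$, independent of $n$, such that all their eigenvalues lie in $[1/M,M]$.

For outcomes $x_1,\dots,x_N$ of the observables $w_1,\dots,w_N$, define
$$c_0=e^{-an},\qquad c_j=c_{j-1}+s_j(x_j-1),\qquad s_j=\min\Big\{c_{j-1},\frac{1-c_{j-1}}M\Big\}.$$
By induction, $0<c_j<1$. The $w_j$ act on different factors, so $T_n=c_N(w_1,\dots,w_N)$ is well defined and lies between $0$ and $\mathbb 1$. We have
$$T_n=e^{-an}\mathbb 1+\sum_js_j(w_1,\dots,w_{j-1})\otimes(w_j-\mathbb 1)\otimes\mathbb 1 .$$
The space $V_B$ is the tensor product of the spaces of the blocks, and $w_j-\mathbb 1$ is orthogonal to the $j$-th of them. So each term of the sum is orthogonal to $V_B$. This proves the first claim.

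For the second claim, put $u_j=s_j/c_{j-1}\in(0,1]$ and $v_j=s_j/(1-c_{j-1})\in(0,1/M]$. At least one of the two upper bounds is attained, so $\kappa_j=u_j+Mv_j$ lies in $[1,2]$. With $\ell(c)=\ln c-M\ln(1-c)$,
$$\begin{aligned}\ell(c_j)-\ell(c_{j-1})&=\ln\big(1+u_j(x_j-1)\big)-M\ln\big(1-v_j(x_j-1)\big)\\&\ge u_j\ln x_j+Mv_j(x_j-1)\\&\ge\kappa_j\ln x_j .\end{aligned}$$
In the state $X_n$, the $x_j$ are independent and $\mathbb E\ln x_j=\mu_j\ge0$. Since $\ell(c_0)\ge-an$ and $\sum_j\kappa_j\mu_j\ge bn$,
$$\ell(c_N)\ge(b-a)n+\sum_j\kappa_j(\ln x_j-\mu_j).$$
Each $\kappa_j$ depends only on earlier outcomes. The last sum is therefore a martingale with bounded increments, and its variance is $O(n)$. Thus $\ell(c_N)\to\infty$ in probability. This forces $c_N\to1$ in probability, so $\operatorname{tr}T_nX_n=\mathbb E\,c_N\to1$. ∎

### 2. Proof of Theorem 1

The set $\mathcal O_V$ is closed under tensor products because $V_{AB}=V_A\otimes V_B$. The other properties of a theory are immediate, and the free states are the $F_A$.

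The set $F_A$ spans $V_A$, since it contains a full-rank state. So every equation of state is orthogonal to $V_A$. Conversely, every $h$ orthogonal to $V_A$ satisfies (1), because $F_{AB}\subseteq V_A\otimes V_B$.

Lemma 10 and Proposition 9 give $S=-R$, which is (4). Lemma 8 shows that $X\prec Y$ implies $S(X)\le S(Y)$.

Suppose next that $R(X)>R(Y)$, and choose $a$ strictly between the two values. Take $T_n$ from Lemma 11, and $\tilde Y_n\le e^{an}\sigma_n$ from Lemma 7(b). Following the usual measure-and-prepare construction [4,10], define
$$\Lambda_n(Q)=\operatorname{tr}[T_nQ]\;\tilde Y_n+\operatorname{tr}[(\mathbb 1-T_n)Q]\;\frac{\sigma_n-e^{-an}\tilde Y_n}{1-e^{-an}} .$$
Both prepared operators are states, so $\Lambda_n$ is a channel. For $Q$ in the subspace $V$ of the input system, Lemma 11 gives $\Lambda_n(Q)=(\operatorname{tr}Q)\,\sigma_n$. Hence $\Lambda_n\in\mathcal O_V$. Also $\|\Lambda_n(X_n)-Y_n\|_1\to0$, so $X\to Y$.

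Finally, let $R(X)=R(Y)$. If some $Z$ has $R(Z)>0$, then $(X,\varepsilon Z)\to Y$ for all $\varepsilon>0$. Axiom E6, with $Z_1$ the empty list, gives $X\prec Y$. If there is no such $Z$, all states are free by Lemma 6, and $X\to Y$ trivially. ∎

### 3. Proof of Theorem 2

By (1), $V_A$ is the real span of the operators
$$\operatorname{tr}_C[(\mathbb 1\otimes M)\omega],\qquad\omega\text{ free on }AC,\quad M\text{ Hermitian on }C,\tag{C1}$$
where $C$ ranges over all systems. In particular, $V_A$ contains a full-rank state.

Products of free states are free, so $V_A\otimes V_B\subseteq V_{AB}$. For the reverse inclusion, let $Q=\operatorname{tr}_C[(\mathbb 1\otimes M)\omega]$ with $\omega$ free on $ABC$. For every Hermitian $M'$ on $B$,
$$\operatorname{tr}_B[(\mathbb 1\otimes M')Q]=\operatorname{tr}_{BC}[(\mathbb 1\otimes M'\otimes M)\omega]\in V_A .$$
Thus $Q\in V_A\otimes\mathrm{Herm}(B)$. By symmetry, $Q\in\mathrm{Herm}(A)\otimes V_B$. The intersection of these two spaces is $V_A\otimes V_B$.

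Let $\Lambda\in\mathcal O$ be a channel from $A$ to $B$. If $\omega$ is free, so is $(\Lambda\otimes\mathrm{id})(\omega)$. Hence $\Lambda$ maps the operators (C1) into $V_B$, and $\mathcal O\subseteq\mathcal O_V$. By Theorem 1, $X\prec Y$ in $\mathcal O$ implies $S(X)\le S(Y)$.

Now assume the comparison hypothesis. Since $\mathcal O$ has an equation of state, some state $Z$ lies outside its space $V_A$. By Lemma 6, $S(Z)<0$. If $S(X)\le S(Y)$, then $S((X,\varepsilon Z))<S(Y)$, which rules out $Y\prec(X,\varepsilon Z)$. Comparison gives $(X,\varepsilon Z)\prec Y$ for all $\varepsilon>0$, and E6 gives $X\prec Y$.

Every choice of subspaces occurs, by Theorem 1. Different choices give different orders, since $V_A$ is spanned by the states that are accessible from the empty list. ∎

### 4. Proof of Corollary 3

By closure under conditioning, the span of the operators (C1) is $V_A=\operatorname{span}F_A$. The argument just given shows that $V_{AB}=V_A\otimes V_B$. If each $F_A$ contains all states in $V_A$, then $\mathcal O_V$ is the required theory.

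Conversely, suppose that a theory with these free states obeys the comparison hypothesis. It has an equation of state, since some $V_A$ is proper.

The family $(F_A)$ is multiplicative. Indeed, let $\omega\in F_{AB}$ and $w'\in F_B^\circ$. The marginal $\omega_B$ is free, so $\operatorname{tr}_B[(\mathbb 1\otimes w')\omega]$ is a free state times the number $\operatorname{tr}w'\omega_B\le1$. Hence $\operatorname{tr}(w\otimes w')\omega\le1$ for all $w\in F_A^\circ$.

By Theorem 2, each state $\rho\in V_A$ is accessible from the empty list. Lemma 8, applied to the family $(F_A)$, gives $R(\rho)=0$. Lemma 6 gives $\rho\in F_A$. ∎

## Appendix D: Theories without an equation of state

### 1. Proof of Proposition 4

For a system $A=A_1\cdots A_k$ with elementary factors, let $C_A$ be the convex hull of the products $w_1\otimes\dots\otimes w_k$ with $w_i\in F_{A_i}^\circ$. Put $\Gamma_A=C_A^\circ$.

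The sets $\Gamma_A$ are closed under tensor products, and their elements have trace at most one. By (A1), each element of $\Gamma_A^\circ$ is dominated by an element of $C_A$. So $(\Gamma_A)$ is a multiplicative family. For elementary $A$, we have $F_A\subseteq\Gamma_A$ and $\Gamma_A^\circ=F_A^\circ$. By (A1), the states in $\Gamma_A$ are then exactly those of $F_A$.

Let $\mathcal O$ consist of the channels with $\Lambda(\Gamma_A)\subseteq\Gamma_B$, or equivalently $\Lambda^\dagger(C_B)\subseteq\Gamma_A^\circ$. The second form shows closure under tensor products, and the other properties of a theory are immediate. Let $R$ refer to the family $(\Gamma_A)$. It is monotone by Lemma 8, and it equals $-S_{F_A}$ on elementary systems by Proposition 9. As in the proof of Theorem 1, it remains to show that $R(X)>R(Y)$ implies $X\to Y$.

Choose $R(Y)<a<a'<b<R(X)$, and take $w_j$ from Lemma 7(a) for $X$. Let $T_n$ be the spectral projector of $\bigotimes_jw_j$ onto $[e^{a'n},\infty)$. The law of large numbers gives $\operatorname{tr}T_nX_n\to1$. Markov's inequality gives $\operatorname{tr}T_n\sigma\le e^{-a'n}$ for all $\sigma$ in the family. Take $\tilde Y_n\le e^{an}\sigma_n$ from Lemma 7(b).

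Only finitely many elementary systems occur in $Y$. Choose interior points $\gamma_A\in F_A$ for them. Choose $0<\eta<1$ such that $(1-\eta)\gamma_A+\eta\tau\in F_A$ for all states $\tau$. For non-zero $w\in F_A^\circ$, this gives
$$(1-\eta)\operatorname{tr}w\gamma_A+\eta\|w\|_\infty\le1 .$$
Using $\operatorname{tr}w\gamma_A\le1$ and the weighted arithmetic–geometric mean inequality,
$$\operatorname{tr}w\gamma_A\le(\operatorname{tr}w\gamma_A)^{1-\eta}\le\|w\|_\infty^{-\eta}.\tag{D1}$$

Let $\gamma_n$ be the product of the $\gamma_A$ on the system of $Y_n$, and define
$$\Lambda_n(Q)=\operatorname{tr}[T_nQ]\,\tilde Y_n+\operatorname{tr}[(\mathbb 1-T_n)Q]\,\gamma_n .$$
Then $\|\Lambda_n(X_n)-Y_n\|_1\to0$.

To see that $\Lambda_n\in\mathcal O$, let $\sigma$ belong to the family, and let $W$ be one of the products that generate $C$ on the output system. Put $q=\operatorname{tr}T_n\sigma\le e^{-a'n}$ and $x=\operatorname{tr}W\tilde Y_n\le\min\{\|W\|_\infty,e^{an}\}$. Since $\operatorname{tr}\sigma\le1$,
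$$\operatorname{tr}W\Lambda_n(\sigma)\le qx+(1-q)\operatorname{tr}W\gamma_n .$$
If $x\le1$, the right side is at most $1$. If $x>1$, then (D1), multiplied over the factors, bounds it by $qx+(1-q)x^{-\eta}$. This function of $x$ is convex and equals $1$ at $x=1$. At $x=e^{an}$ it is at most $e^{(a-a')n}+e^{-\eta an}$, which is below $1$ for large $n$. Hence $\operatorname{tr}W\Lambda_n(\sigma)\le1$ in all cases. ∎

### 2. Proof of Proposition 5

The state $\omega$ and the operator $W$ below are those of Lami and Regula [8]. What we add is that their bound holds on all undistillable states.

Let $\Phi_m$ be the standard maximally entangled state of Schmidt rank $m$, and write $\Phi=\Phi_2$. Consider the relation
$$(X,\varepsilon\Phi)\to Y\quad\text{for all }\varepsilon>0.\tag{D2}$$
It contains $\to$, and it obeys E1–E3 because $\mathcal O$ is composable. By teleportation, any state can be made exactly from finitely many copies of $\Phi$. This covers the bounded rounding differences in E4 and E5, and the term $\varepsilon Z_0$ in E6. So $X\prec Y$ implies (D2).

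Let $\sigma$ be a free state with equal local dimensions. Project both parties onto two basis vectors $i\neq j$. Entangled two-qubit states are distillable [31], so the resulting operator is separable and has a positive partial transpose. Therefore
$$|\langle ii|\sigma|jj\rangle|\le\tfrac12\big(\langle ij|\sigma|ij\rangle+\langle ji|\sigma|ji\rangle\big),\qquad\text{and so}\qquad\sum_{i,j}|\langle ii|\sigma|jj\rangle|\le1 .\tag{D3}$$
In particular, $\operatorname{tr}\Phi_m\sigma\le1/m$.

On two qutrits, put
$$P=\sum_i|ii\rangle\langle ii|,\qquad\omega=\tfrac12(P-\Phi_3),\qquad W=2P-3\Phi_3 .$$
We show that $\omega$ and $\tfrac34\Phi$ are incomparable.

The state $\omega^{\otimes n}\otimes\Phi^{\otimes\lfloor\varepsilon n\rfloor}$ is at most $(3/2)^n2^{\varepsilon n}$ times a separable state. After any channel of $\mathcal O$, its overlap with $\Phi^{\otimes\lfloor3n/4\rfloor}$ is thus at most $(3/2)^n2^{\varepsilon n-\lfloor3n/4\rfloor}$. For small $\varepsilon$ this tends to zero, so $\omega\not\prec\tfrac34\Phi$.

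For the other direction, put $m=2^{\lfloor3n/4\rfloor+\lfloor\varepsilon n\rfloor}$. We have $\Phi_m=m\sigma_+-(m-1)\sigma_-$, where $\sigma_+$ and $\sigma_-$ are the isotropic states with overlaps $1/m$ and $0$ with $\Phi_m$. Both are separable [32].

The only non-zero entries of $W^{\otimes n}$ are $\langle ii|W^{\otimes n}|jj\rangle=\pm1$, where $i,j$ are now strings. By (D3), $|\operatorname{tr}W^{\otimes n}\sigma|\le1$ for every free $\sigma$. Hence
$$\operatorname{tr}W^{\otimes n}\Lambda(\Phi_m)\le2m-1\qquad\text{for all }\Lambda\in\mathcal O .$$
On the other hand, $\operatorname{tr}W\omega=\|W\|_\infty=2$. An output that approaches $\omega^{\otimes n}$ in trace norm would therefore give the value $2^n(1-o(1))$. This is impossible for $\varepsilon<1/4$, so $\tfrac34\Phi\not\prec\omega$. ∎
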